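\documentclass[runningheads]{llncs}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{On Reachability in Random Hybrid Gene Regulatory Networks: All or Nothing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{On Reachability in Random HGRNs}
\institute{}
\maketitle

\begin{abstract}
We ask how much of a large random hybrid gene regulatory network (HGRN) can be reached from a random starting point. For $N$ genes with two levels each and independent celerities uniform in $[-1,1]$, we prove an all-or-nothing law. With probability tending to a constant $\theta\in(0,1)$, almost all discrete states are reachable, counting those passed in zero time, and so is a periodic orbit. With probability tending to $1-\theta$, only $O(1)$ discrete states are reachable and every trajectory is Zeno, with lifetime $O(1/N)$; both bounds hold in probability. If indeterminism is resolved by priorities, the trajectory collapses in this way with probability tending to $1$. We also show that the probability of indeterminism converges to a number strictly between $0$ and $1$, which corrects a theorem of Wurm and Sun.
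\end{abstract}

\section{Introduction}

Hybrid gene regulatory networks (HGRNs) \cite{cornillon,behaegel} add time to the discrete models of Thomas \cite{thomas}. Every discrete state is a unit cube carrying a constant velocity, called its celerity. Unlike in the piecewise-constant derivative systems of \cite{PCD}, a trajectory slides along a boundary that it cannot cross. Several genes can therefore wait at their thresholds and be released together, and the trajectory then has a choice.

Sun, Folschette and Magnin \cite{SFM} analyze reachability for regular trajectories. Wurm and Sun \cite{WS} show that the general problem is undecidable, and they consider HGRNs with random celerities. Their Theorem~2 states that a random trajectory meets indeterminism with probability tending to $1$ as the number of genes grows. We ask what these choices achieve: \emph{how much of a random HGRN is reachable from a random starting point?}

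For the underlying discrete model the answer is known. With two levels per gene, its transition graph is the randomly and partially oriented hypercube that Amiet, Collevecchio, Scarsini and Zhong \cite{ACSZ} study in connection with random games. They identify the set reachable from a vertex with a percolation cluster, which contains almost all vertices with high probability. This does not settle the hybrid problem. Only a gene that is at its threshold can switch, so the available transitions depend on the whole past, and infinitely many of them may happen in finite time. The latter is known as Zeno behavior \cite{zeno}.

Our results concern $N$ genes with two levels each, independent uniform celerities and a uniform starting point. We use the trajectories of \cite{WS}, which are not continued beyond a Zeno point.
\begin{itemize}
\item If choices are made by a priority rule, the number of genes that ever reach their threshold has an exponential tail, uniformly in $N$, and the lifetime is $O(1/N)$ in probability (Theorem~\ref{priority}).
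\item The probability of indeterminism has a limit $p^*<1$ (Corollary~\ref{indet}). So Theorem~2 of \cite{WS} does not hold.
\item If all choices are allowed, exactly two outcomes remain in the limit, and both have positive probability (Theorem~\ref{main}). Either all trajectories collapse close to the start, or almost all discrete states and a periodic orbit are reachable.
\end{itemize}
The last item is the main result. A gap between small and large reachable sets is familiar from random digraphs \cite{karp}, and we borrow from that area the method of exploring a random structure step by step. The reason for growth, however, is specific to sliding. With probability $2^{-m}$, a discrete state collects $m$ genes at their thresholds before it is left, and this gives access to about $2^m$ further states. As in the St.~Petersburg game, every value of $m$ contributes equally to the expected gain.

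Section~\ref{prelim} describes the model. Section~\ref{zenosec} treats Zeno behavior and indeterminism, and Section~\ref{reach} proves the all-or-nothing law. Open problems are listed at the end.

\section{Preliminaries and Random Networks}\label{prelim}

We restate the definitions of \cite{WS} for two levels per gene. The \emph{discrete states}, or simply states, are the $x\in\{0,1\}^N$, with the Hamming distance. We write $x^i$ for $x$ with gene $i$ switched. For a set $W$ of genes, the \emph{cube} $[x,W]$ consists of the states that agree with $x$ outside $W$, and the genes in $W$ are its \emph{directions}.

The threshold between the two levels of a gene is its \emph{wall}. We write a \emph{hybrid state} as $(x,r)$, where the \emph{position} $r\in[0,1]^N$ lists the distances to the walls. For the celerity function $c$, the velocity of gene $i$ towards its wall is $v_i(x)=(-1)^{x_i}c(x)_i$.

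\begin{definition}[Types of genes]
At a state $x$, gene $i$ \emph{approaches} if $v_i(x)>0$ and \emph{recedes} if $v_i(x)<0$. An approaching gene is \emph{open} if $v_i(x^i)<0$ and \emph{blocked} if $v_i(x^i)>0$. Gene $i$ is \emph{incoming} at $x$ if it is open at $x^i$.
\end{definition}

Open genes correspond to the output boundaries of \cite{WS}, and blocked genes to the attractive inner boundaries.

\begin{definition}[Trajectory]
A trajectory evolves from $(x,r)$ as follows.
\begin{itemize}
\item If some open gene $i$ has $r_i=0$, one such gene \emph{crosses}, which leads to $(x^i,r)$ in zero time. If there are several, we speak of \emph{indeterminism}.
\item Otherwise time passes until an open gene is at its wall. After time $t$, the distance of gene $i$ is $r_i-tv_i(x)$, truncated to $[0,1]$.
\end{itemize}
The \emph{lifetime} is the total time of all these steps. A trajectory is \emph{Zeno} if its lifetime is finite, and \emph{periodic} if it eventually repeats a loop of positive duration. A gene \emph{makes contact} when it is at its wall for the first time.
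\end{definition}

\begin{definition}[Random HGRN]
In a \emph{random HGRN} all $c(x)_i$, and hence all $v_i(x)$, are independent and uniform in $[-1,1]$. The starting point $(d,r^0)$ is uniform and independent of them. A state is \emph{reachable} if some trajectory from $(d,r^0)$ visits it, possibly for zero time.
\end{definition}

Note that Theorem~2 of \cite{WS} names the range $[0,1]$ for the celerities. No gene would then be blocked, and the proof given there uses fair signs, so we read the range as $[-1,1]$.

We say that an event holds \emph{with high probability} if its probability tends to $1$ with the number of genes. Two facts about contacts will be needed.

\begin{lemma}\label{ties}
Almost surely, on no trajectory does a gene make contact at the moment at which another gene arrives at its wall.
\end{lemma}

\begin{proof}
Fix a gene $a$ and a finite sequence of crossings by other genes, ending in a state $e$. There are countably many such choices. Condition on everything except $v_a(e)$. Until $a$ makes contact, the motion of the other genes along this sequence does not depend on $v_a(e)$, and after the last crossing they arrive at their walls at finitely many times. If $a$ makes contact at one of these times, then every larger value of $v_a(e)$ gives a strictly earlier contact. So only finitely many values of $v_a(e)$ produce a coincidence.$\hfill\blacksquare$
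\end{proof}

Let $X_N$ be the number of genes that make contact on at least one trajectory, and let $X_{N,T}$ count those that do so by time $T/N$.

\begin{lemma}\label{short}
\begin{enumerate}
\item[(i)] For all $k$ and $\varepsilon>0$ there is a $T$ such that for large $N$, with probability at least $1-\varepsilon$, on every trajectory with lifetime above $T/N$ more than $k$ genes make contact by time $T/N$.
\item[(ii)] For fixed $k$ and $T$, both $\PP(X_{N,T}\le k)$ and the probability of indeterminism by time $T/N$ converge as $N\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $B_T=\{i\mid r^0_i\le T/N\}$. Speeds are at most $1$, so only genes in $B_T$ can make contact by time $T/N$.

(i) Fix $T$ and take $T'>2T$. The size of $B_T$ has mean $T$, and that of $B_{T'/2}\setminus B_T$ is binomial with mean $T'/2-T$. Given the starting point, each gene of the latter set satisfies $v_i\ge\frac12$ throughout $[d,B_T]$ independently with probability $4^{-2^{|B_T|}}$. For large $T'$ and $N$, such a gene therefore exists with probability as close to $1$ as we wish. A trajectory that lives beyond time $T'/N$ has by then either left $[d,B_T]$ or brought this gene to its wall. In both cases a gene of $B_{T'}\setminus B_T$ has made contact. Apply this $k+1$ times, beginning with $T=0$.

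(ii) For $N>2T$, no gene of $B_T$ reaches distance $1$ by time $T/N$. Multiply times and distances by $N$. Given $|B_T|$, the motion of these genes up to time $T$ then has a law that does not depend on $N$. Finally, $|B_T|$ converges to a Poisson variable.$\hfill\blacksquare$
\end{proof}

We also use two known inequalities. For $y,z\in\{0,1\}^n$ at distance $k$, put $\Gamma(y,z)=(\frac14)^k(\frac34)^{n-k}$. This is the probability of obtaining $z$ from $y$ when each gene is switched independently with probability $\frac14$. For a set $A$ of states, let $\Gamma(y,A)=\sum_{z\in A}\Gamma(y,z)$ and $\mu(A)=|A|/2^n$. Then, for all $A$ and $B$,
\begin{align}
2^{-n}\sum_{y}\Gamma(y,A)^2&\le\mu(A)^{8/5},\label{hyp}\\
2^{-n}\sum_{y\in B}\Gamma(y,A)&\ge\mu(A)^2\mu(B)^2.\label{rev}
\end{align}
These are the hypercontractive inequality of Bonami \cite{bonami} and its reverse form due to Borell \cite{borell}, for correlation $\frac12$. See \cite{MORSS}, Theorem~3.1 with exponents $\frac54$ and $2$, and Corollary~3.3 with both exponents $\frac12$.

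\section{Zeno behavior and indeterminism}\label{zenosec}

A trajectory can be caught before it has met any choice.

\begin{example}\label{trap}
Consider $(x,r)$ with at most one gene at its wall and at least three approaching genes. Let $i,j,l$ be the first three to arrive. Suppose that $i$ and $j$ are blocked and $l$ is open, which has probability $2^{-3}$. After a positive time the trajectory enters $x^l$, almost surely with exactly these three genes at their walls.

With probability $2\cdot4^{-4}$, the open genes orient the square $[x^l,\{i,j\}]$ as a directed cycle. With probability $2^{-3}$, gene $l$ recedes at the other three corners as well. The trajectory then runs around the square forever without time passing, and at each corner exactly one gene can cross. The conditions involve distinct velocities, so this trap has probability $2^{-13}$.
\end{example}

The same danger returns whenever a new gene makes contact.

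\begin{definition}[Priority rule]
Each time the passage of time is interrupted, a \emph{priority rule} selects a ranking of the genes. The ranking may depend on the trajectory so far and on independent randomness. Until time passes again, the gene that crosses is always the highest ranked one that can.
\end{definition}

Examples are a fixed ranking, ranking by waiting time, and a new uniformly random ranking at each interruption.

\begin{theorem}\label{priority}
Consider the trajectory of a random HGRN under any priority rule. For $N\ge6$, the probability that more than $4k$ genes make contact is at most $(1-2^{-15})^k$. Moreover, for every $\varepsilon>0$ there is a $T$ such that for large $N$ the lifetime is at most $T/N$ with probability at least $1-\varepsilon$.
\end{theorem}

\begin{proof}
Reveal the starting point and the randomness of the rule. Follow the trajectory, always revealing the velocities in $[d,A]$, where $A$ is the set of genes that have made contact. This determines the trajectory up to the next contact, say of gene $a$ in $(e,r)$, as well as the ranking that would be used there. The velocities in the half $\{x\mid x_a\ne d_a\}$ are still independent and uniform. By Lemma~\ref{ties}, no gene other than $a$ can cross in $(e,r)$. Let $W$ be the set of the other genes at their walls.

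If $|W|\ge2$, let $i,j$ be its two highest ranked members. With probability $2^{-7}\cdot2^{-4}$, the square $[e^a,\{i,j\}]$ is a directed cycle and $a$ recedes at all its corners. Then $a$ crosses, and the rule follows this cycle forever.

If $|W|\le1$, then with probability at least $\frac14$ gene $a$ recedes at $e^a$ and at least three other genes approach there. Then $a$ crosses and leaves its wall as soon as time passes, and the trap of Example~\ref{trap} follows with probability $2^{-13}$.

So after every contact, with conditional probability at least $2^{-15}$, there are at most three further contacts. This proves the first claim. The second follows from it and Lemma~\ref{short}(i).$\hfill\blacksquare$
\end{proof}

\begin{corollary}\label{indet}
The probability that the starting point of a random HGRN leads to indeterminism converges to a limit $p^*\le1-2^{-13}$.
\end{corollary}

\begin{proof}
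All trajectories agree until the first indeterminism. By Theorem~\ref{priority}, the probability that it occurs later than $T/N$ is arbitrarily small for large $T$ and $N$. Convergence now follows from Lemma~\ref{short}(ii), and the bound from Example~\ref{trap} applied to the starting point.$\hfill\blacksquare$
\end{proof}

Note that the argument in \cite{WS} assumes that each gene reaches an inner boundary with probability at least $\frac12$. By Theorem~\ref{priority}, the expected number of genes that do so before the first indeterminism is bounded.

\section{All or nothing}\label{reach}

From now on all choices are allowed. We first show that a sufficiently large constant number of genes at their walls gives access to almost the whole network.

This will be applied to one half of a network, whose remaining gene must be kept from crossing back. To prepare for this, consider a random HGRN on $n$ genes in which each state is \emph{marked} independently with probability $\frac12$. A \emph{marked run} is a finite piece of a trajectory in which time passes only in marked states. The \emph{star} of a state $x$ consists of its mark and all the numbers $v_i(x)$ and $v_i(x^i)$. It determines the type of every gene at $x$. The stars of states with the same parity of $\sum_i x_i$ are independent.

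\begin{definition}[Order, cube and exit]
Given $(x,r)$, list the approaching genes by their arrival times $r_i/v_i(x)$, breaking ties by index. If the first open gene $j$ is in place $m$, we say that $(x,r)$ has \emph{order} $m$. Its \emph{cube} is $[x,W]$, where $W$ consists of the first $m$ genes. Its \emph{exit} is $(x^j,r')$, where $r'$ is the position after time $r_j/v_j(x)$.
\end{definition}

If $x$ is marked, a marked run leads from $(x,r)$ to its exit. There, all genes of $W$ are at their walls, so any path of open crossings inside the cube can be followed in zero time. Given $v(x)$ with $p$ approaching genes, the order is $m\le p$ with probability $2^{-m}$, independently of the mark and of which receding genes are incoming.

\begin{proposition}\label{growth}
For every $\eta>0$ there is an $M$ such that the following holds for all large $n$. Fix a state $x_0$, condition on any value of its star, and call the states of its parity \emph{even}. Let $(u,r)$ be a hybrid state such that $u$ is odd, at least $M$ coordinates of $r$ vanish and $\max_i r_i\ge\frac12$. Choose a state $z$ and a gene $g$ uniformly and independently. Then, with probability at least $1-\eta$, a marked run leads from $(u,r)$ to some $(z,r')$ with $r'_g=1$.

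This remains true if, for even $z\ne x_0$, the star of $z$ is resampled from a law depending only on $z$ and $g$, under which the genes other than $g$ are incoming independently with probability at least $\frac14$ each.
\end{proposition}

\begin{proof}
Fix an integer $K\ge2000$ with $2^{2-K}\le\eta/5$. We take $M$ large and then let $n\to\infty$. All estimates are uniform in the given data. We first build a tree of cubes, and check only at the end that the required paths inside the cubes exist.

\medskip\noindent\emph{Step 1: The exploration.}
We maintain a set $U$ of even states. Each $y\in U$ has a position $r(y)$ and a \emph{parent}. To \emph{test} $y$ means to ask whether its star lies in a specified event. If it does, $y$ becomes a \emph{hub} and its star is revealed. Otherwise nothing more is revealed. No state is tested twice, and we only test states at distance more than $4$ from all existing hubs. The order, cube and exit of a hub $y$ are those of $(y,r(y))$.

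Initially the only hub is $x_0$. By convention its exit is $(u,r)$ and its cube is $[u,W_0]$, for a set $W_0$ of $M$ vanishing coordinates. The $2^{M-1}$ even states of this cube form $U$, with position $r$ and parent $x_0$.

We run phases $L=M-1,\dots,n-K$. Phase $L$ begins with $|U|=s:=2^L$ and performs at most $s/8$ tests, all on these $s$ states. When a hub is found, the even states of its cube that are not yet in $U$ are added, with this hub as parent and with its exit position. Put $\lambda=1$ in the last phase and $\lambda=512$ in all others. The phase succeeds and ends once $\lambda s/512$ states have been added, and any surplus is discarded.

A phase is \emph{early} if $L\le0.54n$ and \emph{late} otherwise. Let $p$ be the number of genes approaching at $y$. The \emph{window} consists of $512$ fixed integers from $[0.8L,0.9L]$ in an early phase, and of $p-\lambda+1,\dots,p$ in a late phase. In late phases we only test states $y$ with
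\begin{equation}\label{sparse}
\Gamma(y,U)\le2^{-520}
\end{equation}
for the current set $U$. The state $y$ passes the test if it is marked, its order $m$ lies in the window, and the following conditions hold:
\begin{enumerate}
\item[(a)] Some direction of the cube of its parent is incoming at $y$.
\item[(b)] $0.49n\le p\le0.51n$.
\item[(c)] The cube at $y$ spanned by the first $m$ approaching genes contains at most $2^{m-2}$ states of $U$.
\item[(d)] A gene with maximal $r_i(y)$, fixed beforehand, recedes. In the last phase we require instead that this gene approaches and that at least $n/5$ genes have $v_i(y)\le-\frac12$.
\end{enumerate}
By (c), the cube of a hub of order $m$ offers at least $2^{m-2}$ new states. By (d), all positions assigned before the last phase have a coordinate of size at least $\frac12$. In every phase, the orders of the hubs satisfy $0.48L\le m\le0.95L$ and $m\ge M/2$.

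A state that may be tested always exists. Fewer than $s/4$ states have been tested so far. In an early phase, there are $O(s^{0.2})$ hubs in total, and their cubes cover $U$ and have dimension at most $L+1$. A ball of radius $4$ meets such a cube in at most $(L+2)^4$ states, so $O(s^{0.4}L^4)$ states of $U$ are too close to a hub. In a late phase, there are $O(s^{0.52})$ hubs, and $O(s^{0.52}n^4)$ states are too close. Both numbers are below $s/4$. Finally, since $\mu(U)\le2^{1-K}$, inequality \eqref{hyp} shows that at most $2^{1040}\mu(U)^{3/5}|U|\le s/4$ states violate \eqref{sparse}.

\medskip\noindent\emph{Step 2: The phases succeed.}
Condition on the past before a test of $y$. The star of $y$ has its original law. Fix one of the $\lambda$ places of the window, and let $m$ be its value. Conditions (a) and (b) fail with probability at most $(\frac34)^{M/2}$ and $o(1)$, and (d) holds with probability $\frac12-o(1)$.

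Consider (c) in an early phase. At most $2^{0.89m}$ states of the cube are within distance $0.3m$ of $y$. Any other state lies in the cube only if all genes in which it differs from $y$ approach, which has probability at most $2^{-0.3m}$. As $|U|\le2^{1.25m+1}$, the expected number of states of $U$ in the cube is at most $2^{0.89m}+2^{0.95m+1}$.

In a late phase, let $P$ be the set of approaching genes. A uniform element of $[y,P]$ has law $\Gamma(y,\cdot)$, so $\EE\bigl[2^{-p}|[y,P]\cap U|\bigr]=\Gamma(y,U)\le2^{-520}$, while $2^{m-2}\ge2^{p-513}$. In both cases Markov's inequality bounds the probability of too large an intersection by $2^{-7}$.

Thus (a)--(d) hold together with probability at least $\frac14$. They depend only on $v(y)$ and on which receding genes are incoming. Given these data, $y$ is marked and has order $m$ with probability $2^{-m-1}$. Let $G=2^{m-2}$ if $y$ passes with order $m$, and $G=0$ if it fails. Every place of the window contributes at least $\frac1{32}$ to $\EE G$, so $\EE G\ge\lambda/32$. Since $0\le G\le b:=s^{0.95}$, convexity gives
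\[
\EE e^{-G/b}\le1-(1-e^{-1})\frac{\EE G}{b}\le\exp\Bigl(-\frac{10\lambda}{512b}\Bigr).
\]
The phase can only fail if the values $G$ of $s/8$ tests sum to less than $\lambda s/512$. Applying the bound successively and using Markov's inequality, this has probability at most
\[
\exp\Bigl(\frac{\lambda s}{512b}-\frac s8\cdot\frac{10\lambda}{512b}\Bigr)\le\exp\Bigl(-\frac{s^{0.05}}{2048}\Bigr).
\]
The sum over all phases is below $\eta/5$ for large $M$.

Assume that all phases succeed. Let $V$ be the set of states added in the last phase that have distance more than $4$ from all hubs. They are untested, and $\mu(V)\ge\alpha:=2^{-K-10}$. Their parents have order $p\ge0.49n$. By (d), time at least $\frac12$ passes before the exit of such a parent, which leaves at least $n/5$ genes at distance at least $\frac14$. Hence
\begin{equation}\label{spread}
\sum_i r_i(y)\ge n/20\qquad\text{for all }y\in V.
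\end{equation}
So far we have not used $z$ and $g$. With probability at least $1-\eta/5$ we have $z\notin U\cup\{x_0\}$, which we assume from now on. The star of $z$ has then played no role, so it does not matter whether it was resampled.

\medskip\noindent\emph{Step 3: A cube that contains $z$.}
For $y\in V$, let $D$ be the set of genes in which $y$ and $z$ differ. Write $r_i=r_i(y)$ and $S=\sum_{i\in D}r_i$. Call $y$ \emph{suitable} if
\[
g\notin D,\qquad 0.2n\le|D|\le0.3n,\qquad\Bigl|S-\tfrac14\sum_i r_i\Bigr|\le n^{2/3}.
\]
By \eqref{rev}, we have $\Gamma(z,V)\ge\alpha^2\eta/5$ for all but a fraction $\eta/5$ of the states $z$. By Chebyshev's inequality, the $y$ that violate the second or third condition contribute $O(n^{-1/3})$ to $\Gamma(z,V)$ on average over $z$. Write the contribution of those with $g\in D$ as $\frac14\Gamma(z,V)+\delta_g$. The functions $y\mapsto\one[y_g\ne z_g]-\frac14$ are orthogonal under $\Gamma(z,\cdot)$, so $\sum_g\delta_g^2\le1$ by Bessel's inequality. Therefore, for all but a fraction $\eta/5+o(1)$ of the pairs $(z,g)$,
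\begin{equation}\label{mass}
\sum_{y\text{ suitable}}\Gamma(y,z)\ge\alpha^2\eta/10.
\end{equation}

We test the suitable states until one passes the following test. Fix a direction $i_0\notin D\cup\{g\}$ of the cube of the parent of $y$. We require that
\begin{itemize}
\item all genes of $D$ approach, the last of them to arrive is open, and the others are blocked;
\item this last arrival time, denoted by $1/\sigma$, is at least $2$, and no open gene outside $D$ arrives by then;
\item $y$ is marked, $i_0$ is incoming and $v_g(y)\le-\frac12$.
\end{itemize}
If $y$ passes, it satisfies (a), its cube contains $z$, and its exit position has $r'_g=1$.

The first requirement has probability $4^{-|D|}$. Given it, the $v_i(y)$ with $i\in D$ are independent and uniform in $[0,1]$. Given also a value $\sigma\le\frac12$, a gene $i\notin D$ is open and arrives by time $1/\sigma$ with probability $(1-r_i\sigma)/4$. The complementary probability is $\frac34(1+r_i\sigma/3)$. The third requirement costs a factor of at most $32$. So $y$ passes with probability at least
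\[
\frac{\Gamma(y,z)}{32}\;\EE\Bigl[\one[\sigma\le\tfrac12]\prod_{i\notin D}\Bigl(1+\frac{r_i\sigma}3\Bigr)\Bigr].
\]
This expectation tends to infinity, uniformly over suitable $y$. Indeed, \eqref{spread} gives $S\ge n/100$ and $\sum_{i\notin D}r_i=(3+o(1))S$. For fixed $t$ we have
\[
\PP(S\sigma>t)=\prod_{i\in D}\Bigl(1-\frac{tr_i}S\Bigr)\longrightarrow e^{-t}.
\]
For fixed $t_0$, on the event $S\sigma\le t_0$, we have $\sigma\le\frac12$ for large $n$, and the product in the expectation equals $e^{S\sigma+o(1)}$. The lower limit of the expectation is thus at least $\int_0^{t_0}e^te^{-t}\,dt=t_0$, and $t_0$ is arbitrary. The tests are independent, so by \eqref{mass} one of them is passed with high probability.

\medskip\noindent\emph{Step 4: Paths inside the cubes.}
Condition on $z$, $g$ and everything revealed by the tests. The stars of the even states that are not hubs remain independent. Each test required an order of at least $M/2$, so it is passed with probability at most $2^{1-M/2}\le\frac1{100}$. Hence, at an even state other than $z$ and the hubs, one prescribed gene is incoming and another is open with probability at least $\frac1{16}-\frac1{100}>\frac1{20}$.

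Let $w$ and $w^{ij}$ be odd states at distance $2$ in a cube of dimension $m$. Each further direction $l$ offers the path
\[
w\to w^l\to w^{li}\to w^{lij}\to w^{ij},
\]
whose crossings are determined by the stars of $w^l$ and $w^{lij}$. These $2(m-2)$ even states are distinct and pairwise within distance $4$. So at most one is a hub, and at most one is $z$. This leaves $m-4$ paths, which are open independently with probability at least $\frac1{400}$ each. Any two odd states of the cube are at most $m$ such double steps apart. Consequently, a given odd state has open paths inside the cube to each of up to $m$ given odd states, except with probability at most
\[
\varphi(m)=m^2(399/400)^{m-4}.
\]

Following parents back from the hub of Step~3 gives a chain of hubs $x_0,x_1,\dots,x_f$, with at most one from each phase. For $t<f$, the state $x_{t+1}$ lies in the cube of $x_t$, and $r(x_{t+1})$ is the exit position of $x_t$. By (a), some direction $i$ of this cube is incoming at $x_{t+1}$. To get from the exit of $x_t$ to that of $x_{t+1}$, we therefore only need an open path in the cube to the odd state $x_{t+1}^i$.

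In the last cube we need a path to $z$ if $z$ is odd. If $z$ is even, it suffices to have paths to all its neighbors in the cube, and one direction of the cube that is incoming at $z$. Such a direction exists with probability at least $1-(\frac34)^{0.2n-1}$.

The dimensions of the cubes along the chain are $M$, then at least $0.48L$ for distinct values $L\ge M-1$, and finally at least $0.2n$. The corresponding values of $\varphi$ sum to less than $\eta/5$ for large $M$. Altogether, the construction fails with probability at most $4\eta/5+o(1)$.$\hfill\blacksquare$
\end{proof}

To obtain periodic trajectories, we use states in which the position is forgotten.

\begin{definition}[Reset state]
Let $g(z)$ be the gene with the smallest speed $|v_i(z)|$. We call $z$ a \emph{reset state} if $g(z)$ is its only open gene.
\end{definition}

Suppose that a reset state $z$ is entered with $r_{g(z)}=1$. By the time $g(z)$ crosses, every approaching gene is at distance $0$ and every receding gene is at distance $1$. So the exit depends only on $z$, and we denote it by $h(z)$.

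In a random HGRN on $N$ genes, states of the same parity are reset states independently with probability $q=\frac14(\frac34)^{N-1}$, and $2^Nq\to\infty$. Given that $z$ is a reset state, $g(z)$ is uniform and the other genes are incoming independently with probability $\frac13$.

\begin{lemma}\label{reset}
With high probability, a periodic trajectory starts in $h(z)$ for all but $o(2^Nq)$ reset states $z$.
\end{lemma}

\begin{proof}
Add independent marks, and condition on a given state $x$ being a reset state. For fixed $M$, with high probability at least $M$ genes are blocked at $x$ and some gene recedes. Then Proposition~\ref{growth} applies with $x_0=x$ and $(u,r)=h(x)$. Resample the star of $z$ conditionally on $z$ being a reset state with $g(z)=g$. Since $\eta$ is arbitrary, the expected number of pairs $(x,z)$ of distinct reset states of equal parity such that $h(x)$ does not lead to $h(z)$ is $o(4^Nq^2)$.

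With high probability each parity class contains $(1+o(1))2^{N-1}q$ reset states. By Markov's inequality, all but $o(2^Nq)$ reset states $x$ therefore have a partner $z$ such that $h(x)$ and $h(z)$ lead to each other. The resulting loop has positive duration and can be repeated.$\hfill\blacksquare$
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
There is a constant $\theta$ with $0<\theta\le p^*<1$ such that the following holds for random HGRNs with two levels per gene, for every $\varepsilon\in(0,1)$ and every sequence $k_N\to\infty$.
\begin{description}
\item[All:] With probability tending to $\theta$, at least $(1-\varepsilon)2^N$ states are reachable and some trajectory from the starting point is periodic.
\item[Nothing:] With probability tending to $1-\theta$, at most $k_N$ states are reachable and every trajectory from the starting point has lifetime at most $k_N/N$.
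\end{description}
\end{theorem}

\begin{proof}
On the event of Lemma~\ref{short}(i), $X_{N,T}\le k$ implies that all lifetimes are at most $T/N$, and hence that $X_N=X_{N,T}$. With Lemma~\ref{short}(ii), it follows that $\PP(X_N\le k)$ converges for each $k$. Put
\[
\theta=\lim_{k\to\infty}\lim_{N\to\infty}\PP(X_N>k).
\]
If $X_N\le k$, at most $2^k$ states are reachable. So the probability of \emph{Nothing} has lower limit at least $1-\theta$. Without indeterminism there is only one trajectory, so Theorem~\ref{priority} gives $\theta\le p^*$. The two events of the theorem are disjoint. It remains to show that the probability of \emph{All} has lower limit at least $\theta$, and that $\theta>0$.

Choose $\ell$ with $2^{-\ell}\le\varepsilon/2$, and a small $\eta$ with $\ell\sqrt\eta\le\varepsilon/2$. Take $M$ from Proposition~\ref{growth}, let $J$ be a large constant, and put $k=(M+1)J$.

\medskip\noindent\emph{Trials.}
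We make up to $J$ trials. Before each of them, we have revealed the starting point and the velocities in a cube $[d,A]$, where initially $A=\emptyset$. These data determine every trajectory up to the first contact of a gene outside $A$. If there is no such contact, we stop. Otherwise we select one by a fixed enumeration of the finite sequences of crossings, say a contact of gene $a$ in $(e,r)$.

All velocities in the half $H=\{x\mid x_a\ne d_a\}$ are unrevealed. Regard $H$ as a random network on the other $n=N-1$ genes, and mark the states at which $a$ recedes. Gene $a$ is not open at a marked state, so every marked run in $H$ can be followed in the full network.

Put $x_0=e^a$. The trial is \emph{lucky} if $x_0$ is marked and $(x_0,r)$ has order $M$ in $H$. For large $N$, this has conditional probability at least $2^{-M-2}$. In a lucky trial $a$ is open at $e$, so the exit of $(x_0,r)$ is reachable.

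After the trial, add to $A$ the gene $a$ and the first $M$ approaching genes of $(x_0,r)$ in $H$, or all of them if there are fewer. Reveal the velocities in the enlarged cube. They determine whether the trial was lucky, and all other velocities remain independent and uniform. We always have $|A|\le k$, so all $J$ trials take place if $X_N>k$.

With high probability, for every set $A$ of at most $k$ genes, some gene $i\notin A$ has $r_i^0\ge\frac12$ and recedes throughout $[d,A]$. Indeed, this fails with probability at most $(N+1)^k(1-2^{-1-2^k})^{N-k}$. Up to an event of probability $o(1)$, the exit in every lucky trial thus satisfies the assumptions of Proposition~\ref{growth}.

\medskip\noindent\emph{Consequences of a lucky trial.}
Condition on the data before a trial and on the star of $x_0$ in $H$. Suppose that the trial is lucky and that these assumptions hold. Call the trial \emph{complete} if
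\begin{enumerate}
\item[(i)] all but a fraction $\sqrt\eta$ of $H$ is reachable, and
\item[(ii)] $h(z)$ is reachable for at least $2^{N-4}q$ reset states $z$ of the full network.
\end{enumerate}
By Proposition~\ref{growth} and Markov's inequality, (i) fails with probability at most $\sqrt\eta$.

For (ii), consider the even states $z\in H$ with $z^a\notin[d,A]$, where $A$ is the set before the trial. There are $2^{N-2}-O(1)$ of them, and they are still reset states independently with probability $q$. With high probability, $(1+o(1))2^{N-2}q$ of them are reset states with $g(z)\ne a$. Conditioning on $z$ being a reset state with $g(z)=g\ne a$ changes only the star of $z$, in a way that Proposition~\ref{growth} permits. So the expected number of these reset states for which $h(z)$ is not reachable is at most
\[
\frac qN\cdot\eta\,2^{N-1}(N-1)\le\eta\,2^{N-1}q.
\]
This number exceeds $2^{N-3}q$ with probability at most $4\eta$. Hence (ii) fails with probability at most $4\eta+o(1)$.

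\medskip\noindent\emph{Conclusion.}
Whether a trial has fewer than $\ell$ lucky predecessors is known before it begins. The probability that one of the first $\ell$ lucky trials is incomplete is therefore at most $\ell(\sqrt\eta+4\eta)+o(1)$.

Suppose that there are $\ell$ complete trials. Their genes $a$ are distinct, so their halves cover all but a fraction $2^{-\ell}$ of the states. The unreachable fraction is then at most $2^{-\ell}+\ell\sqrt\eta\le\varepsilon$. By (ii) and Lemma~\ref{reset}, there is also a periodic trajectory from the starting point, except on an event of probability $o(1)$. Thus
\[
\PP(X_N>k\text{ and not \emph{All}})\le\PP\bigl(\mathrm{Bin}(J,2^{-M-2})<\ell\bigr)+\ell(\sqrt\eta+4\eta)+o(1).
\]
The right side becomes arbitrarily small if we first choose $\eta$ small and then $J$ large. Since $\lim_N\PP(X_N>k)\ge\theta$, the probability of \emph{All} has lower limit at least $\theta$.

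Finally, fix one small $\eta$ and its $M$. The first trial takes place with probability $1-2^{-N}$, and for large $N$ it is lucky and complete with probability at least $2^{-M-3}$. At least $2^{N-2}$ states are then reachable, so $X_N\ge N-2$. This gives $\theta\ge2^{-M-3}>0$.$\hfill\blacksquare$
\end{proof}

Note that Theorem~\ref{priority} still applies on the event \emph{All}. Even when almost every state is reachable, any given priority rule visits at most $k_N$ of them with high probability. In this model, a simulation with priorities thus sees a vanishing part of the reachable set.

\section{Conclusion and Further Questions}

The reachable set of a large random HGRN with two levels per gene is either bounded or almost everything, and both cases keep a positive probability. In the second case, the escape from Zeno behavior depends on choices that priority rules do not make. We have made no attempt to optimize the constants, and the following questions remain:

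\begin{description}
\item[1.)] What are the numerical values of $\theta$ and $p^*$?
\item[2.)] Does Theorem~\ref{priority} hold if a new uniform choice is made at every single crossing?
\item[3.)] In what fraction of the states can some trajectory spend a positive amount of time?
\item[4.)] Does Theorem~\ref{main} extend to more than two levels per gene?
\item[5.)] What happens if trajectories are continued beyond Zeno points by sliding along intersections of walls?
\end{description}

\end{document}
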